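# The Price of Consistency in Continuum Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuum logic program describes a dynamical system by rules whose conditions and conclusions are intervals. Ribeiro et al. require a learned program to be *consistent*, which forces rules that match the same observed state to have nested conclusions. We show that their optimal consistent program need not exist, and we bound the worst-case cost of consistency when the number of variables is unrestricted. Suppose that $k$ rules predict a variable with intervals of length at most $\varepsilon$, and that a consistent program may use length $c\varepsilon$, for a fixed $c$. For arbitrary observations, $O(k^2)$ rules suffice if $c\ge4$, and $2^{\Omega(k)}$ can be necessary if $c<4$. When every state is observed, there are four regimes. The worst-case number of rules is $2^{k^{1+o(1)}}$ for $1\le c<2$, it is $2^{k^{1/2+o(1)}}$ for $2\le c<5/2$, it is superpolynomial but at most quasi-polynomial for $5/2\le c<4$, and it is exactly $k$ for $c\ge4$. All lower bounds are unconditional and hold for deterministic systems.

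**Keywords:** continuum logic programs, learning from interpretation transition, consistency, lower bounds, certificate complexity

## 1 Introduction

A rule-based model of a dynamical system is useful when its rules are few, precise and in agreement with each other. Learning from interpretation transition (*LFIT*) [11] builds such models from observed changes of state. Ribeiro et al. [13] extended it to real-valued variables with continuum logic programs and the algorithm ACEDIA. Their notion of agreement is *consistency*: of two rules that predict the same variable at the same observed state, one must refine the conclusion of the other.

Theorems 2 and 3 of [13] assert that one consistent program dominates every rule compatible with the data. If so, consistency would cost no precision and only quadratically many rules. We show that the assertion fails on three transitions, and we ask how much of it can be recovered.

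Suppose that $k$ rules describe the data with conclusions of length at most $\varepsilon$, and allow a consistent program to use length $c\varepsilon$. We prove that a polynomial number of rules can be guaranteed if and only if $c\ge4$. For arbitrary observations, the worst case is at least exponential below 4. If every state is observed, two more thresholds appear, as shown in Table 1. The lower bounds concern the existence of programs, so they apply to every learning algorithm. They use a number of variables that grows with $k$.

| Widening factor | Lower bound on $\log\Phi_c(k)$ | Upper bound on $\log\Phi_c(k)$ |
|---|---|---|
| $1\le c<2$ | $\Omega(k/\log k)$, Th. 4 | $O(k\log k)$, Th. 2 |
| $2\le c<5/2$ | $\Omega(\sqrt k/\log k)$, Th. 5 | $O(\sqrt k\log^2k)$, Th. 2 |
| $5/2\le c<4$ | $(\log k)^{1+\delta(c)}$ with $\delta(c)>0$, Th. 6 | $O(\log^3k)$, Th. 2 |
| $c\ge4$ | $\log k$, Th. 1 | $\log k$, Th. 1 |

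Table 1: The worst-case number $\Phi_c(k)$ of rules in a consistent program when every state is observed, for fixed $c$ and large $k$. Logarithms are in base 2.

We know of no earlier bounds on this trade-off. The closest work concerns Boolean functions. A function with a small DNF and a small CNF has a decision tree of quasi-polynomial size [8], and polynomial size is not always possible [12]. Our decision trees adapt the argument of [8], together with a distinction between short and long terms like that of [6]. Lower bounds for trees or for disjoint rules do not transfer to our setting, because consistent rules may overlap. Indeed, a DNF for a function and a DNF for its negation already form a consistent program.

With only two conclusions, our question is an analogue of the shrinking property of NP [9]. The corresponding bound, Theorem 4, combines known tools: routing in Tseitin formulas [10], a relational adversary in the style of [1], and XOR substitution with random restrictions [5]. The main new results are the thresholds $5/2$ and $4$. The first uses a variant of the sink function [7], with a default answer reminiscent of cheat sheets [2]. The second builds on the everywhere almost-hittable hypergraphs of Balodis et al. [4]. They obtain two disjoint classes and an unclassified input that is hard to separate from either. We need an arbitrarily long chain of such classes that also covers every input, and we obtain it by combining their idea with Tseitin formulas at many scales.

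Section 2 gives the definitions, the counterexample and the upper bounds. Section 3 gives the lower bounds. Complete proofs are in the appendices.

## 2 Continuum Logic and Consistent Models

Section 2.1 recalls the notions of [13] that we need and defines the price of consistency. Section 2.2 gives two operations that make a program consistent.

### 2.1 Continuum Logic Programs

The states of a system with $n$ variables form the set $\mathcal S=\mathbb R^n$. Rules about different variables never conflict, so we fix one head variable $\mathrm v$ and count only its rules. A transition is then a pair $(s,\xi)\in\mathcal S\times\mathbb R$, where $\xi$ is the next value of $\mathrm v$.

Given a set $T$ of transitions, a state is *observed* if it is the first component of a transition of $T$. The set $T$ is *deterministic* if no state has two next values, and *exhaustive* if every state is observed. For instance, a full transition table on a finite grid gives an exhaustive set by rounding.

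**Definition 1 (Rules).** *A* rule $R=\mathrm v^I\leftarrow B$ *has an interval $I$ as its* head *and a product $B$ of $n$ intervals as its* body. *Its* width *is the length of $I$. It* matches *the states of $B$. It is* sound *for $T$ if $\xi\in I$ for all $(s,\xi)\in T$ with $s\in B$. It* dominates $\mathrm v^{I'}\leftarrow B'$ *if $I\subseteq I'$ and $B'\subseteq B$. A* program *is a set of rules, and it is* complete *if every state is matched.*

Two intervals are *nested* if one contains the other.

**Definition 2 (Consistency [13, Defs. 7 and 8]).** *Two rules* conflict *if their bodies intersect and their heads are not nested. A program is* strongly consistent *if it has no conflict. It is* consistent *if, for every two conflicting rules, it has a rule with empty head whose body contains the intersection of their bodies.*

**Proposition 1.** *Let $P$ consist of $k$ rules that are sound for $T$. If $P$ is consistent, then any two rules that match a common observed state have nested heads. Conversely, if this condition holds, adding at most $\binom k2$ sound rules with empty heads makes $P$ consistent. If moreover $T$ is exhaustive, $P$ is already strongly consistent.*

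**Definition 3 (Model).** *An* $\varepsilon$-model *of $T$ is a finite complete program of sound rules in which every observed state is matched by a rule of width at most $\varepsilon$.*

In [13, Def. 13], a program is *suitable* for $T$ if it meets five conditions:

- it is consistent;
- it is complete;
- for each $(s,\xi)\in T$, some rule matches $s$ and has $\xi$ in its head;
- no rule with empty head matches an observed state;
- every rule sound for $T$ is dominated by one of its rules.

The optimal program of [13] is by definition suitable. A consistent $\varepsilon$-model meets the first four conditions and replaces the fifth by a requirement on precision.

**Proposition 2.** *If a deterministic $T$ has a suitable program and an $\varepsilon$-model with $k$ rules, then it has a consistent $\varepsilon$-model with at most $k(k+1)/2$ rules. However, no program is suitable for the one-variable set $T_0=\{(0,0),(1,1),(2,2)\}$.*

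*Proof sketch.* A suitable program is sound. For $T_0$, it would contain rules with heads $[0,1]$ and $[1,2]$ that both match the state 1. □

Thus the consistency guarantee in Theorems 2 and 3 of [13] does not hold as stated. We measure the cost of restoring it as follows.

**Definition 4 (Price of consistency).** *For $c\ge1$, let $\Phi_c(k)$ be the least $K$ with the following property. For every $n$ and every $\varepsilon>0$, each exhaustive $T$ that has an $\varepsilon$-model with at most $k$ rules has a consistent $c\varepsilon$-model with at most $K$ rules.*

### 2.2 Repair operations

The first operation widens the heads of the precise rules and leaves their bodies unchanged.

**Theorem 1 (Widening).** *If $T$ has an $\varepsilon$-model with $k$ rules, where $\varepsilon>0$, then it has a consistent $4\varepsilon$-model with at most $k(k+1)/2$ rules. Moreover, $\Phi_c(k)=k$ for every $c\ge4$.*

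*Proof sketch.* Take $\varepsilon=1$. A head $[t,t+1]$ with $j=\lfloor t\rfloor$ becomes $[j,j+2]$ if $j$ is even, and $[j-1,j+3]$ if $j$ is odd. □

*Example 1.* The rules $\mathrm v^{[0,1]}\leftarrow\,]-\infty,2[$ and $\mathrm v^{[1,2]}\leftarrow\,]0,\infty[$ form a 1-model of $T_0$, and they conflict. Widening turns their heads into $[0,2]$ and $[0,4]$.

The second operation splits the state space into cells. It loses less precision but creates more rules.

**Theorem 2 (Splitting).** *The following bounds hold:*

1. $\log\Phi_1(k)=O(k\log k)$,
2. $\log\Phi_2(k)=O(\sqrt k\log^2k)$,
3. $\log\Phi_{5/2}(k)=O(\log^3k)$.

*Proof sketch.* At most $k$ variables matter, and the grid formed by all the conditions gives the first bound. For the other two, we split until the heads present in a cell span at most $2\varepsilon$ or $3\varepsilon$, respectively. In the latter case, three heads of length at most $5\varepsilon/2$ remove all conflicts in the cell. □

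## 3 Lower Bounds

We now show that none of the factors $2$, $5/2$ and $4$ can be lowered. Section 3.1 gives the common tools and Section 3.2 gives the constructions.

### 3.1 Templates

A *subcube* of $\{0,1\}^X$ is obtained by fixing some coordinates and leaving the others *free*.

**Definition 5 (Template).** *A* template *of width $q$ consists of a finite set $X$ of coordinates, some of which are declared* masked, *a domain $D\subseteq\{0,1\}^X$, and a finite set of* entries $(B,I)$. *In each entry, $B$ is a subcube and $I$ is a closed interval of length $q$. Each $z\in D$ must lie in the subcube of some entry, and*
$$F(z)=\bigcap\{I:(B,I)\text{ is an entry and }z\in B\}$$
*must be nonempty. The template is* total *if $D=\{0,1\}^X$. Its* weight *is the sum of $2^{\mu(B)}$ over its entries, where $\mu(B)$ is the number of masked coordinates fixed by $B$.*

A template defines a deterministic system. It has one variable for each unmasked coordinate, and two variables $x',x''$ for each masked coordinate $x$. A Boolean state decodes to a point $z$ by $x=x'\oplus x''$, and it is observed if $z\in D$. Its next value is $\min F(z)$ if the sum of all the variables $x''$ is even, and $\max F(z)$ otherwise. Call this finite set of transitions $T$. For a total template, $T$ extends to an exhaustive set $\overline T$ by reading each real value as 1 if it is at least $1/2$, and as 0 otherwise.

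Each entry gives $2^{\mu(B)}$ sound rules of width $q$, with conditions of the forms "$<1/2$" and "$\ge1/2$". Adding $\mathrm v^{\mathbb R}\leftarrow\mathcal S$ gives a $q$-model of $T$, and of $\overline T$ in the total case. Its size is at most the weight plus one. Every consistent model of $\overline T$ is also one of $T$, so it suffices to prove lower bounds for $T$.

**Proposition 3 (Masking).** *Let $W$ be at most the number of masked coordinates. Suppose that $T$ has a consistent $\gamma$-model with fewer than $2^{W/3}$ rules. Then each $z\in D$ can be given a subcube $Q(z)\ni z$ and an interval $H(z)\supseteq F(z)$ of length at most $\gamma$, so that:*

1. *each $Q(z)$ fixes fewer than $W$ masked coordinates;*
2. *there are fewer than $2^{W/3}$ distinct subcubes $Q(z)$;*
3. *$H(z)$ and $H(z')$ are nested whenever $Q(z)\cap Q(z')\cap D\ne\emptyset$.*

The three thresholds come from the following facts about intervals.

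**Proposition 4 (Nested intervals).** *Let $H_t\supseteq[t,t+q]$, for $t\in L$, be intervals such that $H_t$ and $H_{t'}$ are nested whenever $|t-t'|\le q$. Then some $H_t$ has length at least:*

1. *$2$, if $q=1$ and $L=\{0,1\}$;*
2. *$5$, if $q=2$ and $L=\{0,1,3,4\}$;*
3. *$4q-1$, if $q\ge2$ is an integer and $L=\{0,1,\dots,7q\}$.*

Each lower bound assumes a consistent $cq$-model with fewer than $2^{W/3}$ rules and finds points $z_t$, for $t\in L$, such that
$$F(z_t)=[t,t+q],\qquad Q(z_t)\cap Q(z_{t'})\cap D\neq\emptyset\ \text{ whenever }|t-t'|\le q.\tag{1}$$
Proposition 4, applied to the intervals $H(z_t)$, then gives a contradiction.

To make templates total, we use Tseitin's parity principle on a de Bruijn graph.

**Definition 6 (Parity graph).** *The* parity graph *of dimension $d$ has the $M=2^d$ binary words of length $d$ as vertices. Each word of length $d+1$ is an edge from its prefix to its suffix. An assignment $y$ of bits to the edges selects the subgraph of edges set to 1. A vertex other than $0^d$ is* active *if it has odd degree in this subgraph, and $0^d$ is active if it has even degree. Loops count twice.*

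The number of active vertices is odd, so there is always one. Whether a vertex is active depends on at most four edges. For vertices $r$ and $e$, the $d$ factors of length $d+1$ of the word $re$ form a walk from $r$ to $e$. Let $\pi(r,e)$ be the set of edges that this walk uses an odd number of times.

**Proposition 5 (Hidden paths).** *Let $r,e_0,e_1,\dots$ be finitely many independent random vertices, with $r$ uniform and each $e_i$ uniform on a set of at least $M/4$ vertices. Given these, let $y_*$ be uniform among the assignments whose only active vertex is $r$. Obtain $y_i$ from $y_*$ by flipping the edges of $\pi_i=\pi(r,e_i)$. Then:*

1. *$e_i$ is the only active vertex of $y_i$;*
2. *for $j\ne i$, the pair $(r,e_j)$ is independent of $y_i$;*
3. *each edge belongs to $\pi_j$ with probability at most $2d/M$.*

### 3.2 Constructions

When states may be left unobserved, a simple template suffices.

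**Theorem 3 (Arbitrary observations).** *Fix $1\le c<4$. For every large $k$, there are $\varepsilon>0$ and a finite deterministic $T$ over at most $k$ variables such that $T$ has an $\varepsilon$-model with at most $k$ rules, while every consistent $c\varepsilon$-model of $T$ has $2^{\Omega(k)}$ rules.*

*Proof sketch.* Each head $[t,t+q]$ is triggered by any one of many coordinates. A short subcube rarely fixes the trigger chosen at random for another head. □

For total templates, the active vertices act as triggers.

**Theorem 4 (Below 2).** *For $1\le c<2$, $\log\Phi_c(k)=\Omega(k/\log k)$.*

*Proof sketch.* Half of the vertices predict $[0,1]$ when active, and the other half predict $[1,2]$. Proposition 5 gives (1). □

The next threshold needs disjoint heads, which must never be triggered together.

**Theorem 5 (Below 5/2).** *For $1\le c<5/2$, $\log\Phi_c(k)=\Omega(\sqrt k/\log k)$.*

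*Proof sketch.* The vertices carry the heads $[0,2]$, $[1,3]$, $[3,5]$ and $[4,6]$. Any two vertices with disjoint heads play a match. An active vertex predicts its head if it wins all its matches, and $[2,4]$ otherwise. □

The default head $[2,4]$ meets all the others. No such head exists for the long chain in Proposition 4(3), so the last construction works differently.

**Theorem 6 (Below 4).** *Let $1\le c<4$, and let $q\ge2$ be an integer with $c<4-1/q$. For every large $k$,*
$$\log\Phi_c(k)\ge(\log k)^{1+1/(14q+4)}.$$

*Proof sketch.* The system roughly estimates the logarithm of the number of marks in an array. Exhibiting marks certifies a lower estimate. For an upper estimate, an active vertex names a partition of the array, and one exhibits a block with few marks. If there are many marks, only a few vertices have such a block, and they can be checked one by one. Each scale has its own parity graph. It is small enough for this check to work beyond $q$ scales, and too large for any short check to work within $q$ scales. □

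## 4 Conclusions

The guarantee stated for ACEDIA would give consistent programs of quadratic size with no loss of precision. The best possible guarantee of polynomial size loses a factor of exactly 4, even if the whole dynamics is known. In that case, quasi-polynomial size becomes attainable exactly at the factor $5/2$, and size $2^{k^{1/2+o(1)}}$ exactly at the factor 2.

Three questions remain open. The first two rows of Table 1 leave logarithmic gaps. In the third row, the exponent of $\log k$ is only located between $1+\delta(c)$ and 3. Finally, for a fixed number $n$ of variables and exhaustive observations, $(2k+1)^n$ rules always suffice, and we have not determined the best exponent as a function of $n$ and $c$.

## A Appendix: proofs of Section 2

**Proof of Proposition 1.** A sound rule with empty head matches no observed state. So in a consistent program of sound rules, two conflicting rules share no observed state.

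Conversely, under the stated condition, the intersection of the bodies of two conflicting rules contains no observed state. The rule with this body and an empty head is sound and conflicts with nothing, so we add it. If $T$ is exhaustive, such an intersection would be empty, so there is no conflict. □

**Proof of Proposition 2.** Let $P$ be suitable for a deterministic $T$. By the first and fourth conditions, the rules of $P$ that match a given observed state have nonempty, pairwise nested heads. For $(s,\xi)\in T$, the rule $\mathrm v^{\{\xi\}}\leftarrow\{s\}$ is sound, so $P$ has a rule with head $\{\xi\}$ that matches $s$. Hence every rule of $P$ that matches $s$ has $\xi$ in its head. All rules of $P$ are therefore sound.

Given an $\varepsilon$-model, replace each of its rules by a dominating rule of $P$. The result is an $\varepsilon$-model to which the converse in Proposition 1 applies. This proves the first claim.

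For $T_0$, the rules $\mathrm v^{[0,1]}\leftarrow[0,1]$ and $\mathrm v^{[1,2]}\leftarrow[1,2]$ are sound. Sound rules that dominate them have heads exactly $[0,1]$ and $[1,2]$, and both match the observed state 1. These heads are not nested, so $P$ cannot exist. □

**Proof of Theorem 1.** Rescale so that $\varepsilon=1$. For each rule with a nonempty head of length at most 1, let $t$ be the infimum of the head and let $j=\lfloor t\rfloor$. Replace the head by $[j,j+2]$ if $j$ is even, and by $[j-1,j+3]$ if $j$ is odd. Replace all the other rules, if there are any, by the single rule $\mathrm v^{\mathbb R}\leftarrow\mathcal S$. This gives a 4-model with at most $k$ rules.

If two widened rules match a common observed state, their original heads intersect, so $|j-j'|\le1$. The new heads are then equal, or the one with odd index contains the other. Proposition 1 gives the first claim and the bound $\Phi_c(k)\le k$.

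For the reverse inequality, take a step function on $\mathbb R$ with $k$ steps whose values differ pairwise by more than $c$. □

**Proof of Theorem 2.** Let $T$ be exhaustive, $\varepsilon=1$ and $k\ge2$. The rules of width at most 1 cover $\mathcal S$. Keep a minimal covering subset $P$, and enlarge each head to an interval $[t_R,t_R+1]$. Call $t_R$ the *label* of $R$. Since every state is observed, rules whose labels differ by more than 1 have disjoint bodies.

*Number of variables.* We use the argument of Tarsi's lemma [3]. For $A\subseteq P$, let $\Gamma(A)$ be the set of variables on which some rule of $A$ has a condition other than $\mathbb R$. Choose $A$ to maximize $|A|-|\Gamma(A)|$. Then every $A'\subseteq P\setminus A$ satisfies $|\Gamma(A')\setminus\Gamma(A)|\ge|A'|$.

By Hall's theorem, the rules of $P\setminus A$ can be assigned distinct variables outside $\Gamma(A)$ that they constrain. A state unmatched by $A$ could be changed on these variables so as to be unmatched by $P$. Hence $A$ covers $\mathcal S$, and $A=P$ by minimality. Comparing with the empty set gives $|\Gamma(P)|\le k$. We ignore all other variables.

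*The grid.* A *cut* divides the axis of one variable into two half-lines. Each condition is delimited by at most two cuts. So there are at most $2k^2$ cuts, and they divide each axis into at most $2k+1$ elementary intervals. Each product of elementary intervals lies in some body. Giving it the head of that rule yields a 1-model with at most $(2k+1)^k$ rules and disjoint bodies. This proves item 1.

*One split.* A *cell* is a nonempty box delimited by cuts. A rule is *live* in a cell $C$ if its body meets $C$. Fix $g\in\{1,2\}$. A pair of live rules is *far* if their labels differ by more than $g$, and $\nu(C)$ denotes the number of far pairs. We claim that if $\nu(C)>0$, some cut splits $C$ into two cells, one of which has at most $(1-\alpha)\nu(C)$ far pairs, where
$$\alpha=\frac1{4\sqrt k}\ \text{ if }g=1,\qquad\alpha=\frac1{2\log k}\ \text{ if }g=2.$$

For a live rule $R$, let $\ell(R)$ be the number of variables on which its condition does not contain the projection of $C$. On each such variable, the condition misses the lowest or the highest elementary interval of $C$.

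At most $2\ell(R)$ of the cuts delimiting $R$ split $C$. Every live rule disjoint from $R$ lies entirely beyond one of these cuts. Therefore:

(∗) If $p>0$ far pairs have a member disjoint from $R$, some cut removes at least $p/(2\ell(R))$ far pairs on the side that contains $R$.

Let $g=2$. On each variable, choose the lowest or the highest elementary interval of $C$ by a fair coin. The resulting corner lies in the body of a live rule $R$ with probability at most $2^{-\ell(R)}$. It always lies in some body, so some live $R$ has $\ell(R)\le\log k$. Every far pair has a member whose label differs from $t_R$ by more than 1. Now (∗) proves the claim.

Let $g=1$, and call a live rule *short* if $\ell(R)\le\sqrt k$. Suppose that at least half of the far pairs consist of two short rules. Let $R$ be a short rule of least label. In each of these pairs, the member with the larger label is disjoint from $R$, and (∗) proves the claim.

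Otherwise, at least half of the far pairs have a member that is not short. An *extreme slab* of $C$ is obtained by restricting one variable to its lowest or highest elementary interval in $C$. There are at most $2k$ extreme slabs, and a rule that is not short misses more than $\sqrt k$ of them. So some slab is missed by a member of each of at least $\nu(C)/(4\sqrt k)$ far pairs. It is a proper part of $C$, and cutting it off proves the claim.

*The tree.* Split recursively until $\nu=0$. Along a branch, $\nu$ never increases and each cut is used at most once. Initially $\nu<k^2$, so a branch enters the side given by the claim at most $J=\lceil2\ln k/\alpha\rceil$ times. A leaf is determined by the depths at which this happens. Hence there are at most $(2k^2+1)^J=2^{O(\alpha^{-1}\log^2k)}$ leaves.

If $g=1$, the live labels in a leaf $C$ lie in some interval $[a,a+1]$. We use the single rule $\mathrm v^{[a,a+2]}\leftarrow C$. This proves item 2.

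If $g=2$, they lie in some interval $[a,a+2]$. Restrict the body of each live rule $R$ to $C$, and give it the head
$$\begin{cases}[a,\ a+\tfrac52]&\text{if }t_R<a+\tfrac12,\\ [a+\tfrac12,\ a+\tfrac52]&\text{if }a+\tfrac12\le t_R\le a+\tfrac32,\\ [a+\tfrac12,\ a+3]&\text{if }t_R>a+\tfrac32.\end{cases}$$
Each new head contains the old one. The second head is contained in the other two, and rules of the first and third kinds have disjoint bodies. Distinct leaves are disjoint, so we obtain a strongly consistent $\frac52$-model with at most $k$ rules per leaf. This proves item 3. □

## B Appendix: proofs of Section 3

We use two elementary facts. Subcubes $Q\ni z$ and $Q'\ni z'$ intersect if each coordinate on which $z$ and $z'$ differ is free in at least one of them. Finitely many pairwise intersecting intervals have a common point.

**Proof of Proposition 3.** On Boolean states, each body is a subcube or is empty. Say that it *touches* a masked coordinate $x$ if it fixes $x'$ or $x''$. Independently for each masked $x$, choose one of $x',x''$ at random and freeze it to a random bit.

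A body that touches at least $W$ masked coordinates is compatible with the freezing with probability at most $(3/4)^W<2^{-W/3}$. So some freezing is compatible with no such body. Fix it. Decoding is a bijection from the Boolean states that respect the freezing onto $\{0,1\}^X$, and it maps subcubes to subcubes.

For $z\in D$, let $s$ be its preimage, and choose a rule of width at most $\gamma$ that matches $s$. Let $Q(z)$ be the image of its body under the bijection, and let $H(z)$ be its head. Items 1 and 2 are immediate, and item 3 follows from Proposition 1.

The chosen body leaves some masked $x$ untouched. Flipping both $x'$ and $x''$ in $s$ stays in the body, preserves $z$, and changes the parity that selects the next value. By soundness, $H(z)$ contains both endpoints of $F(z)$. □

**Proof of Proposition 4.**

1. The larger of $H_0$ and $H_1$ contains $[0,2]$.

2. The larger of $H_1$ and $H_3$ contains $[1,5]$. If it is $H_1$, the larger of $H_0$ and $H_1$ contains $[0,5]$. If it is $H_3$, the larger of $H_3$ and $H_4$ contains $[1,6]$.

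3. Suppose that all lengths are below $4q-1$. Call an integer $t\in[q,6q]$ a *peak* if $H_t$ contains both $H_{t-q}$ and $H_{t+q}$.

   First, for $2q\le t\le4q$, one of $t$ and $t+q$ is a peak. Indeed, suppose that $H_t\supseteq H_{t+q}$ and that $t$ is not a peak. Then $H_{t-q}\supseteq H_t$, so the larger of $H_{t-2q}$ and $H_{t-q}$ contains $[t-2q,t+2q]$, which is too long. Symmetrically, if $H_{t+q}\supseteq H_t$ and $t+q$ is not a peak, the larger of $H_{t+2q}$ and $H_{t+3q}$ contains $[t,t+4q]$.

   Second, $p$ and $p+q-1$ are never both peaks, since the larger of their intervals would contain $[p-q,p+3q-1]$.

   Applying the first fact to $t=p-1$, we see that if $p$ is a peak and $2q<p\le4q$, then $p-1$ is a peak. Some $p\in\{3q,4q\}$ is a peak. Descending from it shows that $p-q+1$ is a peak, contrary to the second fact. □

**Proof of Proposition 5.** Flipping $\pi(r,e)$ changes the activity of exactly $r$ and $e$ if they are distinct, and of no vertex otherwise. It is therefore a bijection from the assignments whose only active vertex is $r$ to those whose only active vertex is $e$. These sets are nonempty, because the zero assignment belongs to the set for $0^d$. This proves item 1.

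It also shows that, given all the chosen vertices, the distribution of $y_i$ depends only on $e_i$. This proves item 2.

If $e_j$ were uniform on all vertices, each of the $d$ factors of $re_j$ would be uniform on the $2M$ edges. Restricting $e_j$ to at least a quarter of the vertices multiplies probabilities by at most 4. This proves item 3. □

**Proof of Theorem 3.** Choose an integer $q\ge2$ with $cq<4q-1$, and let $L=\{0,\dots,7q\}$. Take masked coordinates $x_{t,i}$ for $t\in L$ and $1\le i\le M$, with entries $(\{x_{t,i}=1\},[t,t+q])$. The domain consists of the points with exactly one 1, and the points with exactly two 1s whose first indices differ by at most $q$. The weight and the number of variables both equal $2|L|M$.

Apply Proposition 3 with $W=M/|L|$. Choose indices $i_t$ independently and uniformly, and let $z_t$ have its only 1 at $x_{t,i_t}$. Then $F(z_t)=[t,t+q]$.

The probability that $Q(z_t)$ fixes $x_{t',i_{t'}}$ for some $t'\ne t$ is less than $W/M=1/|L|$. So for some choice of indices, this happens for no $t$. For $0<|t-t'|\le q$, the point $z_t+z_{t'}$ then lies in $Q(z_t)\cap Q(z_{t'})\cap D$.

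Thus (1) holds, contradicting Proposition 4(3). Every consistent $cq$-model therefore has at least $2^{M/(3|L|)}$ rules. Take $\varepsilon=q$ and $M=\lfloor(k-1)/(2|L|)\rfloor$. □

**Proof of Theorem 4.** The coordinates are the edges of a parity graph, all masked. Label half of the vertices 0 and the other half 1. For each vertex of label $t$, and each assignment of its incident edges that makes it active, create an entry with interval $[t,t+1]$. All the intervals contain 1, so this is a total template. Its weight is $O(M)$.

Apply Proposition 3 with $W=M/(8d)$. In Proposition 5, let $e_t$ be uniform among the vertices of label $t$, and put $z_t=y_t$. Then $F(z_t)=[t,t+1]$. The subcube $Q(z_t)$ fixes an edge of $\pi_{1-t}$ with probability at most $2dW/M=1/4$. Choose an outcome in which this happens for neither $t$.

The points $z_0$ and $z_1$ differ only on $\pi_0\cup\pi_1$, so (1) holds. This contradicts Proposition 4(1). Taking the largest $d$ for which the weight is below $k$ gives $M=\Omega(k)$ and $\log\Phi_c(k)\ge W/3=\Omega(k/\log k)$. □

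**Proof of Theorem 5.** Let $q=2$ and $L=\{0,1,3,4\}$. Give each label in $L$ to a quarter of the vertices of a parity graph, whose edges are masked coordinates. Two vertices are *rivals* if their labels differ by more than 2. For each pair of rivals, add an unmasked coordinate, their *match*, which names the winner.

For each vertex $e$ of label $t$, and each assignment of its incident edges that makes it active, create the following entries:

- one that also requires $e$ to win all its matches, with interval $[t,t+2]$;
- for each rival, one that also requires $e$ to lose to that rival, with interval $[2,4]$.

Every point lies in some entry. The interval $[2,4]$ meets all the others. Two entries of the first kind with disjoint intervals belong to rivals, so their subcubes are disjoint. We therefore have a total template, of weight $O(M^2)$.

Apply Proposition 3 with $W=M/(100d)$. In Proposition 5, let $e_t$ be uniform among the vertices of label $t$. Independently, draw uniform results $x$ for all the matches. Obtain $x_t$ from $x$ by making $e_t$ win all its matches, and put $z_t=(y_t,x_t)$. Then $F(z_t)=[t,t+2]$, and $z_t$ is independent of $(r,e_{t'})$ for $t'\ne t$.

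Given $e_t$, the matches that do not involve $e_t$ are uniform in $z_t$. A subcube that fixes at least $W$ of them contains $z_t$ with probability at most $2^{-W}$. By Proposition 3(2), $Q(z_t)$ fixes fewer than $W$ of them, except with probability at most $2^{-2W/3}$.

Let $0<|t-t'|\le2$. No match of $e_t$ involves a vertex of label $t'$, and any other match involves at most one such vertex. So $Q(z_t)$ fixes a match of $e_{t'}$ or an edge of $\pi_{t'}$ with probability at most
$$2^{-2W/3}+\frac{4W}M+\frac{2dW}M.$$
For large $d$, this is less than $1/6$. There are six such ordered pairs $(t,t')$, so some outcome avoids all these events.

The points $z_t$ and $z_{t'}$ differ only on $\pi_t$, $\pi_{t'}$ and the matches of $e_t$ and $e_{t'}$. Hence (1) holds, contradicting Proposition 4(2). Taking the largest $d$ for which the weight is below $k$ gives $M=\Omega(\sqrt k)$, and the bound follows. □

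**Proof of Theorem 6.** Let $N=7q$ and let $V$ be a large even integer. Implicit constants may depend on $q$. Put
$$\sigma_0=0,\qquad\sigma_t=V^{2t}\ \ (1\le t\le N),\qquad w=V^{2N+3},\qquad m=Vw.$$

All coordinates are masked, and they are of two kinds. The first are the $m$ positions of an array $\mathbb Z_V\times\{1,\dots,w\}$. The positions set to 1 form the set $Z$ of *marks*. The second are the edges of disjoint parity graphs $G_1,\dots,G_N$, where $G_j$ has dimension
$$d_j=4\sigma_{\min(j+q-1,\,N)}$$
and $M_j=2^{d_j}$ vertices.

Each vertex $e$ receives a vector $a^e\in\mathbb Z_V^w$. This vector partitions the array into the $V$ *blocks* $\{(a^e_i+b,\,i):1\le i\le w\}$, for $b\in\mathbb Z_V$. A vertex of $G_j$ is *light* for $Z$ if one of its blocks contains at most $\sigma_j/(2V)$ marks, and *heavy* otherwise. A heavy vertex stays heavy when marks are added. If $|Z|\le\sigma_j/2$, every vertex of $G_j$ is light.

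*Step 1: choice of the partitions.* We show that for large $V$ the vectors can be chosen so that:

- (S1) if $|Z|=\sigma_j$, at least half of the vertices of $G_j$ are heavy;
- (S2) if $j\le N-q$ and $|Z|\ge\sigma_{j+q}/2$, fewer than $V^2$ vertices of $G_j$ are light.

Choose the vectors independently and uniformly, and fix a set $Z$ of size $u\ge\sigma_j$. The number of marks in a given block is a sum of independent Bernoulli variables with total mean $u/V$. By Chernoff's bound, it is at most half of its mean with probability at most $\exp(-u/(8V))$. So the vertices of $G_j$ are light independently, each with probability at most
$$\eta=V\exp(-u/(8V)).$$

For (S1), we have $u=\sigma_j\ge V^2$, so $\eta\le1/16$ for large $V$. More than half of the vertices are light with probability at most $2^{M_j}\eta^{M_j/2}\le2^{-M_j}$. There are at most $2^m$ sets $Z$. Since $M_j\ge2^{4V^2}$ and $m$ is polynomial in $V$, the union bound tends to 0.

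For (S2), it suffices to treat $u=\sigma_{j+q}/2$. Then $u\ge V^2$ and $d_j=8u/V^2$. The probability that some such $Z$ has at least $V^2$ light vertices is at most
$$m^u(M_j\eta)^{V^2}\le\bigl(2^8\,mV\exp(-V/8)\bigr)^u,$$
which also tends to 0. A union bound over $j$ completes the step. Fix such vectors.

*Step 2: the template.* For $1\le j\le N$, let $U_j$ be the condition that some active vertex of $G_j$ is light for $Z$. Let $U_{N+1}$ always hold. For $0\le t\le N$, let $A_t$ be the set of points at which
$$U_{t+1}\text{ holds},\qquad|Z|\ge\sigma_t/2,\qquad U_j\text{ fails for all }1\le j\le t-q.$$

These sets cover the cube. Indeed, take the least $t\ge0$ for which $U_{t+1}$ holds. If $t\ge1$, then $G_t$ has an active vertex and this vertex is heavy, so $|Z|>\sigma_t/2$. Moreover, $A_{t'}\cap A_t=\emptyset$ for $t'<t-q$, because $U_{t'+1}$ holds on the first set and fails on the second.

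Each point of $A_t$ lies in a subcube contained in $A_t$, obtained by fixing the following coordinates.

- If $t<N$, choose a light active vertex of $G_{t+1}$. Fix its incident edges and one whole block that shows it to be light.
- Fix a set $Z'$ of $\sigma_t/2$ marks.
- For each $j\le t-q$, consider the vertices of $G_j$ that are light for $Z'$. By (S2), there are fewer than $V^2$ of them. If such a vertex is inactive, fix its incident edges. If it is active, it is heavy for $Z$, and we fix $\sigma_j/(2V)+1$ marks in each of its blocks.

For large $V$, this fixes at most $w+\sigma_N+NV^2\sigma_N\le2w$ array positions and at most $4(NV^2+1)$ edges. The graphs have at most $2N\,2^{4\sigma_N}$ edges in all. Since $V^2\sigma_N\le w$, the number of subcubes obtained is at most
$$(2m+1)^{2w}\,\bigl(4N\,2^{4\sigma_N}+1\bigr)^{4(NV^2+1)}=2^{O(w\log V)}.$$

Make each subcube obtained for $A_t$ an entry with interval $[t,t+q]$. This is a total template of width $q$ and weight $2^{O(w\log V)}$. A point $z$ that lies in $A_t$ and in no other $A_{t'}$ has $F(z)=[t,t+q]$.

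*Step 3: a random chain of points.* Apply Proposition 3 with $W=m/(4N)$. Order the array uniformly at random, and let $Z_t$ consist of its first $\sigma_t$ positions. Independently for each $j$, apply Proposition 5 to $G_j$ with uniform vertices $r_j,e_j,e'_j$. This gives assignments $y_j,y'_j$ and edge sets $\pi_j,\pi'_j$.

Let $z_t$ have the marks $Z_t$, the assignment $y'_j$ on $G_j$ for $j\le t$, and the assignment $y_j$ on $G_j$ for $j>t$. Write $Q_t=Q(z_t)$. Call stage $t\in\{1,\dots,N\}$ *good* if:

- (a) none of $Q_0,\dots,Q_{t-1}$ fixes a position of $Z_t\setminus Z_{t-1}$;
- (b) $e'_t$ is heavy for $Z_t$;
- (c) none of $Q_0,\dots,Q_{t-1}$ fixes an edge of $\pi'_t$;
- (d) $Q_t$ fixes no edge of $\pi_j$ for $\max(1,t-q+1)\le j\le t$.

Let $p_t$ be the probability that stages $1,\dots,t$ are all good, so that $p_0=1$. We prove by induction that $p_t\ge2^{-2\sigma_t}$.

Condition on $Z_1,\dots,Z_{t-1}$, on all the choices made in $G_1,\dots,G_{t-1}$, and on $y_t,\dots,y_N$. These data determine $Q_0,\dots,Q_{t-1}$ and whether the earlier stages are good. The new marks are still drawn uniformly without replacement. By Proposition 5(2), the pair $(r_t,e'_t)$ is still uniform, and it is independent of the new marks.

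The earlier subcubes fix at most $NW=m/4$ positions, and each new mark is drawn from at least $m/2$ positions. So (a) holds with conditional probability at least $2^{-\sigma_t}$. Given $Z_t$ as well, (b) holds with probability at least $1/2$, by (S1).

We bound the failure of (c) and (d) without conditioning. By Proposition 5(2), $\pi'_t$ is independent of $(z_0,\dots,z_{t-1})$, and $\pi_j$ is independent of $z_t$ for $j\le t$. Every graph involved has index $j\ge t-q+1$, so $d_j\ge4\sigma_t$. By Proposition 5(3), a given edge lies in the corresponding set $\pi'_t$ or $\pi_j$ with probability at most $8\sigma_t2^{-4\sigma_t}$. Hence (c) or (d) fails with probability at most
$$2NW\cdot8\sigma_t2^{-4\sigma_t}=4m\sigma_t2^{-4\sigma_t}\le2^{-3\sigma_t}.$$
The last inequality holds for large $V$, because $\sigma_t\ge V^2$ and $m$ is polynomial in $V$. Since $\sigma_t\ge2\sigma_{t-1}+2$, we conclude that
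$$p_t\ \ge\ p_{t-1}\,2^{-\sigma_t-1}-2^{-3\sigma_t}\ \ge\ 2^{1-2\sigma_t}-2^{-3\sigma_t}\ \ge\ 2^{-2\sigma_t}.$$
In particular $p_N>0$. Fix an outcome in which every stage is good.

*Step 4: verification of (1).* For $t'>t$, we have $|Z_t|<\sigma_{t'}/2$, so $z_t\notin A_{t'}$. For $t'<t$, the only active vertex of $G_{t'+1}$ in $z_t$ is $e'_{t'+1}$. By (b), it is heavy for $Z_{t'+1}\subseteq Z_t$, so again $z_t\notin A_{t'}$. Thus $z_t$ lies in $A_t$ only, and $F(z_t)=[t,t+q]$.

Let $t<t'\le t+q$. The points $z_t$ and $z_{t'}$ differ only on $Z_{t'}\setminus Z_t$ and on the sets $\pi_j$ and $\pi'_j$ with $t<j\le t'$. By (a) and (c), these positions and the edges of these $\pi'_j$ are free in $Q_t$. By (d), the edges of these $\pi_j$ are free in $Q_{t'}$. So $Q_t$ meets $Q_{t'}$, and (1) holds. Since $cq<4q-1$, this contradicts Proposition 4(3).

*Step 5: the bound.* We have shown that every consistent $cq$-model has at least $2^{W/3}=2^{\Omega(V^{2N+4})}$ rules. Given a large $k$, take the largest even $V$ for which the weight bound of Step 2 is below $k$. Then $\log k=\Theta(V^{2N+3}\log V)$, and therefore
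$$\log\Phi_c(k)=\Omega\!\left(\frac V{\log V}\,\log k\right).$$
For large $k$, this exceeds $(\log k)^{1+1/(2N+4)}$. Since $2N+4=14q+4$, the theorem follows. □
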